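# Optimal Error Bounds for Consensus Based Ensemble Learning in Federated Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated applications, devices that cannot pool their data can still reach a consensus on the label of an unseen input. We ask how much accuracy such a consensus can provide. Suppose that $N$ devices each hold $n$ examples labelled by a hypothesis from a class of VC dimension $d$. One device can achieve error $\Theta(d/n)$, and pooling would give $\Theta(d/(Nn))$. We prove that the best worst-case error of a majority vote, over all local training algorithms, is
$$\Theta\!\left(\frac{d^2}{n\,\min\{n,\ d+\log N\}}\right),$$
up to an additive term $O(e^{-\sqrt N})$. With $f\ge1$ Byzantine devices, $N$ is replaced by $N/(f+1)$, and no vote weighted by confidence scores does better. Thus, for fixed $d$, the whole network is worth $n\log N$ examples, and never more than $n^2$. We also prove that negotiation cannot restore a polynomial gain. For a class of dimension at most five, every protocol with a finite communication budget has error at least $e^{-O(\sqrt{\log N})}/n$, regardless of the budget and the number of rounds.

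## 1 Introduction

Federated learning (FL) allows organisations to benefit from each other's data without handing it over. One lightweight form of cooperation takes place at prediction time: each device reports a label and a confidence score, and the network agrees on a result. Raza, Tran, Koehl and Li [1] raised the problem of reaching such a consensus among already trained models. They proposed Proof of Swarm (PoSw), argued that confidence scores should improve on simple majority voting, and observed on ECG data that the consensus outperformed every local model.

This leaves open how much a consensus can gain. The known optimal guarantees for majority votes [2, 3, 4] have order $d/n$ when each voter sees $n$ examples, which one device can already achieve alone. If the best consensus approached the pooled rate $d/(Nn)$, predictions could replace data sharing altogether. We determine the optimal rate for voting, and we show that no protocol with bounded communication approaches the pooled rate on all classes.

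Throughout, $f$ bounds the number of Byzantine devices, and
$$\Lambda=\min\Big\{n,\ d+\ln\frac{N}{f+1}\Big\}.$$
Our contributions are the following.

1. We give a local training method after which one round of voting has error $O(d^2/(n\Lambda))+Ke^{-\sqrt N}$, for every class and any number $K$ of labels (Theorem 1). For two labels, the vote is a plain majority.
2. We prove a lower bound that matches in $d$, $n$, $N$ and $f$ simultaneously (Theorem 2). Once one fault must be tolerated, confidence weights improve the worst-case error by at most a constant factor.
3. We prove that, on a simple class in the plane, arbitrary interactive protocols gain at most a factor $N^{o(1)}$ over one device (Theorem 3).

Section 2 gives the model and related work, and Section 3 presents the method. Section 4 proves the lower bounds in two case studies. Section 5 compares the guarantees, Section 6 discusses their limits, and Section 7 concludes.

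## 2 Background and Related Work

### 2.1 Consensus at Prediction Time

Let $\mathcal H$ be a class of hypotheses with $K$ labels. Its dimension $d$ is the VC dimension of the error sets $\{(x,y):h(x)\neq y\}$, which for $K=2$ is the VC dimension of $\mathcal H$. We assume $1\le d\le n$ and the usual measurability conditions. A distribution $D$ of labelled examples is *realisable* if its labels are given by some $h\in\mathcal H$. Device $i$ holds an independent sample $S_i\sim D^n$. A test example $(x,y)\sim D$ is drawn, and all devices see $x$.

In a *voting rule*, device $i$ computes a label $C_i$ and a score $p_i\in[-1,1]$ from $S_i$, $x$ and private randomness. Different devices may use different algorithms. An adversary who sees everything may replace up to $f$ of the pairs. The result is the label maximising the score sum used in [1],
$$P(c)=\sum_{i:\,C_i=c}p_i,$$
with ties broken uniformly at random. The *error* is the overall probability that the result differs from $y$.

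For two labels, a negative score is equivalent to a positive score for the other label. The model then includes majority voting, voting with abstentions, and averaging of softmax outputs.

### 2.2 Majority Votes

The optimal expected error of a single binary learner is $\Theta(d/n)$ [5]. Building on Simon [6], Hanneke [2] obtained the optimal high-probability bound using a recursive majority vote. Aden-Ali et al. [3] showed that three consistent classifiers trained on disjoint samples suffice in expectation, and Rawal and Zhivotovskiy [4] proved the high-probability version. These results concern a fixed total sample. They give no further gain from adding voters with new data. Predd et al. [7] proved consistency of votes among many agents for each fixed distribution, which does not imply a uniform rate.

Our recursion combines Hanneke's analysis with Schapire's idea of filtering examples [8].

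### 2.3 Learning with Limited Communication

Distributed boosting can approach the pooled accuracy when examples may be transmitted [9, 10]. Steinhardt et al. [11] and Feldman and Ghazi [12] proved lower bounds when only a few bits, or a statistical query, are extracted from each tuple of examples. The algebraic construction in [12] makes tuples of fewer than about $d$ examples uninformative. For fixed $d$, this leaves room for a gain polynomial in $N$.

Theorem 2 combines that algebraic idea with a doubling argument in the style of Beigel [13]. Theorem 3 uses a Ramsey reduction, as in private learning [14], and the entropy increments of random walks on groups [15].

### 2.4 Signed Estimators

Estimators with alternating signs extend $n$ observations by a logarithmic factor in the unseen species problem [16, 17]. Sampling with signed weights is also used to simulate quantum circuits [18]. We use both ideas to simulate a learner that has access to rare examples.

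## 3 Proposed Method

We start with an example. A device needs an example from a rare region $R$. It splits some data into two groups, each of which meets $R$ with probability $y$. Let $I_1,I_2$ indicate these events. Searching both groups succeeds with probability about $2y$. However, the signed weight $4I_1-4I_1I_2$ has mean $4y(1-y)$, which is about $4y$ and lies in $[0,1]$ for every $y$. On average, the device can therefore imitate a more successful sampler. With $k$ groups the success probability becomes of order $k^2y$, while the weights grow exponentially in $k$. A vote among $N$ devices can average out such weights for $k$ of order $\log N$.

For real numbers $0<\ell\le m$, the function $\mathrm{Draw}(R,m,\ell)$ returns an example or the symbol $\bot$, together with a weight.

1. If $\ell<6$, inspect $\lfloor m\rfloor$ fresh examples. Return the first one in $R$, or $\bot$ if there is none, with weight $1$.
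2. Otherwise put $k=\lfloor\ell/3\rfloor$ and take $k$ groups of $\lfloor m/k\rfloor$ fresh examples. Let $I_j$ indicate that group $j$ meets $R$. Define $Q(y)=\sum_{j<k}a_jy^j$, $w$ and $Z$ by
$$Q(\sin^2\theta)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^2,\qquad w=-\sum_{j=1}^{k-1}a_jI_1\cdots I_j,\qquad Z=|w|+|1-w|.$$
With probability $|w|/Z$, return the first example of group 1 in $R$, with weight $Z\,\mathrm{sign}(w)$. Otherwise return $\bot$, with weight $Z\,\mathrm{sign}(1-w)$.

**Lemma 1.** *The weight has absolute value at most $e^\ell$. There is $q\in[0,1]$ such that, for every bounded function $\phi$,*
$$\mathbb E[\text{weight}\cdot\phi(\text{result})]=q\,\mathbb E_{z\sim D(\cdot\mid R)}\phi(z)+(1-q)\phi(\bot).$$
*If $D(R)\ge48/(m\ell)$, then $q\ge1/2$.*

*Proof.* Write $v=D(R)$. In the first case $q=1-(1-v)^{\lfloor m\rfloor}$, and the condition on $v$ gives $\lfloor m\rfloor v\ge7$.

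In the second case, $Q(y)=U_{k-1}(\sqrt{1-y})^2/k^2$, where $U_{k-1}$ is the Chebyshev polynomial of the second kind. All roots of $Q$ are positive, so $\sum|a_j|=Q(-1)\le6^k$. Hence $Z\le2\cdot6^k\le e^\ell$.

Given the indicators, the first example in $R$ has law $D(\cdot\mid R)$. The identity therefore holds with $q=\mathbb Ew=1-Q(y)$, where $y=1-(1-v)^{\lfloor m/k\rfloor}$. We have $0\le Q(y)\le\min\{1,1/(k^2y)\}$. Since $\ell\le6k$, the condition on $v$ gives $\lfloor m/k\rfloor v\ge4/k^2$. As $k\ge2$, this implies $y\ge2/k^2$, so $q\ge1/2$. ∎

Next, put
$$L_0=\tfrac18\ln\tfrac N{f+1},\qquad L=\min\{n,\max\{d,L_0\}\},\qquad \varepsilon=\frac{A'd^2}{nL},$$
and, for $j\ge0$,
$$b_j=2^{j+5},\quad B_j=\prod_{i<j}b_i,\quad \theta_j=2^{-j-3},\quad \varepsilon_j=\varepsilon B_j^4,\quad s_j=\frac1{b_j^2B_j},\quad r_j=Adb_j^7 .$$
Here $A$ is a sufficiently large absolute integer constant, and $A'=48A^2\sup_j b_j^{19}/B_j^2<\infty$. For a list $G$ of hypotheses, let $u(G,z)$ be the fraction that misclassify the labelled example $z$.

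The function $\mathrm{Train}(j,T)$ returns a list of hypotheses consistent with the example set $T$.

1. If $\varepsilon_j\ge1$, return one consistent hypothesis from $\mathcal H$.
2. Otherwise, for $i=1,\dots,b_j$:
   - (a) Compute $G_i=\mathrm{Train}(j+1,T)$ and set $R_i=\{z:u(G_i,z)>\theta_{j+1}\}$.
   - (b) Run a *batch* of $r_j$ calls to $\mathrm{Draw}(R_i,\,s_jn/r_j,\,s_jL/r_j)$, and add the returned examples to $T$.
3. Return the concatenation of $G_1,\dots,G_{b_j}$, which have equal lengths.

There are at most $b_jB_j$ batches at level $j$, and
$$\sum_j b_jB_js_j=\tfrac1{16}.\tag{1}$$
So $\mathrm{Train}(0,\varnothing)$ uses at most $n$ examples. The product $W$ of all its weights satisfies $|W|\le e^{L_0}$. If $L\le L_0$, this follows from (1) and Lemma 1. Otherwise $L=d$, every call has $\ell\le1$, and $W=1$.

The workflow of device $i$ is now as follows.

1. Run $\mathrm{Train}(0,\varnothing)$ and choose a uniformly random member $h_i$ of the result.
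2. Choose $p_i\in\{-1,1\}$ with conditional mean $e^{-L_0}W$.
3. For each test input $x$, broadcast $(h_i(x),p_i)$.

**Theorem 1.** *There is an absolute constant $C$ such that, whenever $N\ge72^4(f+1)$, this voting rule has error at most*
$$\frac{Cd^2}{n\Lambda}+Ke^{-\sqrt N}$$
*for every class of dimension $d$, every realisable distribution and every adversary.*

*Proof.* Consider an *ideal run* in which each call to Draw returns an example from $D(\cdot\mid R)$ with the probability $q$ of Lemma 1, and otherwise returns $\bot$. Let $\pi(c\mid x)$ be the probability that the hypothesis selected in this run labels $x$ by $c$. Each actual call uses fresh data, and its region depends only on earlier results. Applying Lemma 1 to the calls in reverse order gives
$$\mathbb E\big[p_i\mathbf 1\{h_i(x)=c\}\big]=e^{-L_0}\pi(c\mid x).\tag{2}$$

We first analyse the ideal run. Call a level-$j$ batch *good* if either

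- $D(R_i)<\varepsilon_j/b_j$, or
- every hypothesis consistent with the returned examples has error at most $b_j^{-6}$ under $D(\cdot\mid R_i)$.

By the choice of $A'$, the threshold in Lemma 1 satisfies
$$\frac{48r_j^2}{s_j^2nL}=\frac{48A^2d^2b_j^{18}B_j^2}{nL}\le\frac{\varepsilon_j}{b_j}.$$
If the first alternative fails, the batch therefore returns at least $r_j/4$ independent examples, except with probability $e^{-r_j/8}\le s_j$.

The $\epsilon$-net theorem [19] states that $O((d\ln(1/\gamma)+\ln(1/s))/\gamma)$ examples ensure, with probability $1-s$, that all consistent hypotheses have error at most $\gamma$. Take $\gamma=b_j^{-6}$ and $s=s_j$. Since $\ln(1/s_j)=O(b_j)$, the $r_j/4$ examples suffice when $A$ is large. Each batch is thus good with probability at least $1-2s_j$. By (1), all batches are good with probability at least $7/8$.

On this event, we claim that every list $G$ returned at level $j$ satisfies
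$$D\{z:u(G,z)>\theta_j\}\le\varepsilon_j.\tag{3}$$
This is trivial when $\varepsilon_j\ge1$, and we proceed by downward induction. Suppose $u(G,z)>\theta_j=2\theta_{j+1}$, and let $i$ be the first index with $z\in R_i$. Then
$$\sum_{i'>i}u(G_{i'},z)>b_j\theta_{j+1}-1=1.$$
For fixed $i$, such examples have probability at most $\varepsilon_j/b_j$. Under the first alternative this is immediate. Under the second, all later lists are consistent with batch $i$, so Markov's inequality bounds the probability by
$$b_j\cdot b_j^{-6}D(R_i)\le b_j^{-5}\varepsilon_{j+1}=\varepsilon_j/b_j.$$
Summing over $i$ proves (3).

For $z=(x,y)$, let $\beta(z)$ be the probability that all batches are good and the final list has $u(G,z)>1/8$. Then $\mathbb E_z\beta(z)\le\varepsilon$ and $1-\pi(y\mid x)\le\frac18+\frac18+\beta(z)$. Hence $\pi(y\mid x)\ge2/3$ outside a set of probability $12\varepsilon$.

Fix an example outside this set and a label $c\neq y$. Before corruption, $P(y)-P(c)$ is a sum of $N$ independent terms in $[-1,1]$, each with mean at least $e^{-L_0}/3$ by (2). The adversary lowers the sum by at most $2f\le Ne^{-L_0}/6$. By Hoeffding's inequality, $c$ ties with or beats $y$ with probability at most
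$$\exp(-Ne^{-2L_0}/72)\le\exp(-N^{3/4}/72)\le e^{-\sqrt N}.$$
The error is at most $12\varepsilon+Ke^{-\sqrt N}$, and $L\ge\Lambda/9$. ∎

**Corollary 1.** *For labels $\pm1$, the plain majority vote of the independently trained classifiers $p_ih_i$ satisfies the bound of Theorem 1.*

## 4 Case Studies

We now construct two hard learning problems with labels $\pm1$. Auxiliary notation is local to each case study.

### 4.1 Case Study 1: When the scores are added

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge d\ge80$ and $N>f\ge0$. There is a finite class of VC dimension at most $d$ on which every voting rule has error at least $cd^2/(n\Lambda)$, for some realisable distribution and adversary. When $f=0$, the scores are assumed to lie in $\{-1,0,1\}$.*

We will add a small amount of new data to a distribution in two ways, which give the test input opposite labels. A voting rule can distinguish them only if its mean vote doubles somewhere, and this cannot happen indefinitely. Put
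$$r=\Big\lfloor\frac d{80}\Big\rfloor,\quad \delta=\frac{\max\{f,1\}}{2N},\quad k=\min\Big\{n,\ r+\Big\lceil\ln\frac1\delta\Big\rceil\Big\},\quad R_0=\frac{r^2}{20nk},\quad s=e^{-43}R_0.$$
Since $r\le k\le4\Lambda$, it suffices to prove an error bound of $\Omega(s)$.

The *Bernstein coefficients* of $\sum_{J=0}^nc_J\binom nJt^J(1-t)^{n-J}$ are the numbers $c_J$.

**Lemma 2.** *Let $M\ge\delta$, and let $\psi,\tilde\psi$ have Bernstein coefficients $c_J,\tilde c_J\in[-1,1]$. Suppose that both polynomials are bounded in absolute value by $3M$ on $[0,1]$, that $|\psi(0)|\ge M/2$, and that $|c_J-\tilde c_J|\le\delta e^{-37r}$ for $J<r$. Then $\psi(t)\tilde\psi(t)>0$ on at least half of the interval $[s/2,s]$.*

*Proof.* Suppose that $g$ has Bernstein coefficients in $[-a,a]$ and $|g|\le aM$ on $[0,1]$. We first show that
$$|g(z)|\le3aMe^{2r}\qquad\text{for complex }|z|\le R_0.\tag{4}$$
The $j$th Taylor coefficient of $g$ is $\binom nj$ times a $j$th finite difference of its Bernstein coefficients, so its absolute value is at most $a(2en/j)^j$. Put $\tau=k/(20n)\ge R_0$. For $|z|\le\tau$, the terms of degree above $k$ contribute at most $aM$: they are absent if $k=n$, and otherwise are bounded by $a\sum_{j>k}(e/10)^j\le ae^{-k}\le a\delta$.

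The remaining polynomial has degree at most $k$ and is bounded by $2aM$ on $[0,\tau]$. By Bernstein's ellipse inequality, its absolute value at $z$ is at most
$$2aM\exp\big(k\,\mathrm{arcosh}(1+2|z|/\tau)\big)\le2aM\exp\big(2k\sqrt{|z|/\tau}\big).$$
Since $R_0/\tau=r^2/k^2$, this proves (4).

We use Cartan's estimate in the following form [20, Chapter I, Theorem 11, with $\eta=1/32$]. If $F$ is holomorphic with $|F|\le E$ on $|z|\le2es$ and $F(0)=1$, then $|F|\ge E^{-7}$ on $|z|\le s$ outside discs whose radii sum to at most $s/8$. By (4) with $a=3$, it applies to $\psi/\psi(0)$ with $E=e^{5r}$. Thus $|\psi|\ge Me^{-36r}$ on at least half of $[s/2,s]$.

Let $g$ consist of the terms of $\psi-\tilde\psi$ with $J\ge r$. The other terms contribute at most $\delta e^{-37r}$ on $[0,1]$. So (4) applies with $a=7$ and gives $|g|\le Me^{6r}$ on $|z|\le R_0$. As $g$ vanishes to order $r$ at zero, the Schwarz lemma gives $|g|\le Me^{-37r}$ on $[0,s]$. Hence $|\psi-\tilde\psi|\le2Me^{-37r}<Me^{-36r}$ there. ∎

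*Proof of Theorem 2.*

**The class.** Let $\Delta=3\lceil\log_2(1/\delta)\rceil+6$ and let $q$ be a large prime. Inputs are points $(u,z_1,\dots,z_\Delta)\in\mathbb F_q^{1+\Delta}$. A hypothesis is a sequence $(\varphi_1,\dots,\varphi_j)$ of polynomials of degree at most $2r$, with $0\le j\le\Delta$. It defines the nested sets
$$V_i=\{(u,z):z_l=\varphi_l(u)\text{ for all }l\le i\},\qquad 0\le i\le j.$$
The *depth* of a point is the largest $i\le j$ for which it lies in $V_i$. Its label is $(-1)^{\text{depth}}$.

To bound the dimension, take $m$ points and a hypothesis, and put $b=2r+1$. Group the points by $u$ and choose a deepest point in each group. Retain the $b$ deepest of these representatives, or all of them if there are fewer. Interpolate each of their $\Delta$ coordinates $z_l$ by a polynomial of least degree, and let $\text{depth}^*$ be depth with respect to these polynomials.

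In a retained group, $\text{depth}=\min\{\text{depth}^*,t\}$, where $t$ is the representative's depth. The same holds for all remaining points with $t$ the smallest retained depth, because the first $t$ interpolants equal $\varphi_1,\dots,\varphi_t$. On each of these at most $b+1$ parts, the labels are determined by the parity of $t$ and the number of points with $\text{depth}^*<t$. Counting the retained sets and using the AM–GM inequality, there are at most
$$(em/b)^b\,\big(2+2m/(b+1)\big)^{b+1}$$
labellings. For $m=20(b+1)\le d$, this is less than $2^m$.

**Weak points.** Fix a voting rule. Let $\mu(S,x)$ be the average over devices of $\mathbb E[p_iC_i\mid S_i=S,x]$, and put $\Psi(D,x)=\mathbb E_{S\sim D^n}\mu(S,x)$. Call $x$, with label $y$, *weak* for $D$ if $y\Psi(D,x)\le\delta$.

Feige's inequality [21] states that a sum $X$ of independent nonnegative variables with means at most one satisfies $\Pr[X<\mathbb EX+\lambda]\ge\min\{\lambda/(1+\lambda),1/13\}$ for every $\lambda>0$. Apply it to the variables $(1+yp_iC_i)/2$ with $\lambda=1/4$. At a weak point, $\sum_iyp_iC_i<\max\{f,1\}$ with probability at least $1/13$. If $f=0$, this integer is nonpositive. If $f\ge1$, the adversary makes it nonpositive by replacing up to $f$ positive terms with $-1$. A weak point is therefore misclassified with probability at least $1/26$.

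Suppose, for a contradiction, that the weak points have probability less than $s/32$ under every realisable distribution.

**Stages.** A *stage of size $M$* consists of a hypothesis $(\varphi_1,\dots,\varphi_j)$, a distribution $\Gamma$ labelled by it, and a set $U\subseteq V_j$ such that
$$|U|\ge\rho|V_j|,\qquad |\Psi(\Gamma,x)|\ge M\quad\text{for all }x\in U.$$
Here $\rho>0$ is independent of $q$ and of the rule. There is a stage of size $\delta$: take $j=0$, $\Gamma$ uniform, $U$ the points that are not weak, and $\rho=1/2$.

We will turn any stage of size $M\ge\delta$ into one of size $2M$, increasing $j$ by at most three. Since $|\Psi|\le1$, this gives a contradiction within the $\Delta$ available coordinates. Below, $o(1)$ means convergence to zero in probability as $q\to\infty$, uniformly over the rule.

Choose $x$ uniformly from $U$. Then choose $\varphi_{j+1},\varphi_{j+2},\varphi_{j+3}$ uniformly subject to $x\in V_{j+3}$. Put $U_a=U\cap V_{j+a}$. Given the first $a$ new polynomials, $x$ is uniform on $U_a$.

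For $a\in\{2,3\}$, let $D_{a,t}$ have input distribution
$$(1-t)\Gamma+\tfrac t2\,\mathrm{Unif}(U_{a-1})+\tfrac t2\,\mathrm{Unif}(U_a),$$
with all labels given by $(\varphi_1,\dots,\varphi_{j+a})$. Put $\psi_a(t)=\Psi(D_{a,t},x)$. Its Bernstein coefficient $c_{a,J}$ is the mean of $\mu(S,x)$ given that exactly $J$ examples come from the last two components. We claim that
$$c_{2,J}-c_{3,J}=o(1)\quad(J<r),\qquad \psi_2(0)=\Psi(\Gamma,x)+o(1).\tag{5}$$

To prove this, condition on $x$. Fix $J\le r$, indices $a_1,\dots,a_J\in\{1,2,3\}$, and a function $g:V_j^J\to[-1,1]$. Its average over $\prod_lV_{j+a_l}$ is an average of terms indexed by the first coordinates $(u_1,\dots,u_J)$. The values of the new polynomials at any $2r$ distinct arguments, other than the first coordinate of $x$, are independent and uniform. So, apart from an $O(r^2/q)$ fraction of indices and of pairs of indices, the terms have the same means as on $V_j^J$ and are pairwise independent. By Chebyshev's inequality, the average is within $o(1)$ of the average over $V_j^J$.

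Apply this to $g\prod_l\mathbf 1_U$ and to $\prod_l\mathbf 1_U$, and divide. The average of $g$ over $\prod_lU_{a_l}$ is then within $o(1)$ of its average over $U^J$. Also, $|U_a|/|V_{j+a}|\ge\rho-o(1)$.

It remains to account for labels.

- Points from $\Gamma$ keep their labels unless they lie in $V_{j+1}$, and $\mathbb E\,\Gamma(V_{j+1})\le1/q+1/(\rho q)$.
- All but an $o(1)$ fraction of $U_{a-1}$ has label $(-1)^{j+a-1}$.
- All of $U_a$ has label $(-1)^{j+a}$.

Up to $o(1)$, therefore, $c_{a,J}$ is the mean of $\mu$ when $n-J$ examples come from $\Gamma$ and $J$ are uniform on $U$ with independent uniform labels. This does not depend on $a$, which proves (5).

Let $\mathcal T\subset[0,1]$ be a fixed finite grid within distance $\delta/(2n)$ of every point. There are two scenarios.

*Scenario 1) With probability at least $1/4$, $|\psi_a(t)|\ge2M$ for some $a$ and some $t\in\mathcal T$.* Then one fixed pair $(a,t)$ has this property with probability at least $\kappa=1/(8|\mathcal T|)$. Since $x$ is conditionally uniform on $U_a$, for large $q$ we can fix the polynomials so that
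$$U'=\{x\in U_a:|\Psi(D_{a,t},x)|\ge2M\}$$
has density at least $\kappa\rho/4$ in $V_{j+a}$. Together with $D_{a,t}$, this is a stage of size $2M$.

*Scenario 2) Otherwise.* We have $|\psi_a'|\le2n$ on $[0,1]$. So, by (5), the pair $\psi_2,\psi_3$ satisfies the hypotheses of Lemma 2 with probability at least $1/2$ when $q$ is large. Whenever $\psi_2(t)\psi_3(t)>0$, the point $x$ is weak for one of $D_{2,t}$ and $D_{3,t}$, since they give it opposite labels.

Choose $t\in[s/2,s]$ and $a\in\{2,3\}$ uniformly. Then $x$ is weak for $D_{a,t}$ with probability at least $1/8$. For some choice of $a$, $t$ and the polynomials, at least $1/8$ of $U_a$ is therefore weak. These points have probability at least $t/16\ge s/32$, contrary to our assumption.

Only Scenario 1 can occur, which gives the required doubling and hence the contradiction. The rule thus has error at least $s/832$ on some realisable distribution. ∎

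**Corollary 2.** *Let $n\ge d\ge80$, $N\ge72^4(f+1)$ and $n^2\le e^{\sqrt N}$. Over binary classes of dimension at most $d$, the optimal worst-case error of the voting rules in Theorem 2 is $\Theta(d^2/(n\Lambda))$. A plain majority vote attains it.*

### 4.2 Case Study 2: When the devices can negotiate

A *finite protocol* lets the devices broadcast in any number of rounds, before and after seeing $x$, using shared and private randomness. The result is determined by the transcript, $x$ and the shared randomness. We require only a finite bound $b$ on the total number of bits. It may depend arbitrarily on $n$ and $N$.

A *checkerboard* with centre $(u_0,v_0)$ labels $(u,v)\in\mathbb N^2$ by $+1$ exactly when the statements $u>u_0$ and $v>v_0$ are both true or both false. There are at most $7^2$ labellings of six points, so the VC dimension is at most five.

**Theorem 3.** *Let $k=\lceil\sqrt{\log_2(100N)}\,\rceil$. Even without faults, every finite protocol has error at least $2^{-7k}/(20n)$ on some distribution realisable by a checkerboard.*

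The *pattern* of a tuple of points records its training labels and the order of its points in each coordinate. The *local pattern* of device $i$ is the pattern of $(S_i,x)$. For $U\subseteq\mathbb N$, call $(S_1,\dots,S_N,x)$ *admissible* if its coordinates are distinct elements of $U$ and every first coordinate is smaller than every second coordinate.

**Lemma 3.** *For every finite protocol there is an infinite set $U$ such that, on admissible inputs, the probability $F$ of the result $+1$ is within $1/100$ of a $[0,1]$-valued function of the $N$ local patterns.*

*Proof.* Put $\nu=Nn+1$ and fix $\eta>0$. A set of $2\nu$ integers and a pattern determine an input, with the lower half of the set used for first coordinates. Colour the set by the values $\lfloor F/\eta\rfloor$ over all patterns. Ramsey's theorem gives an infinite $U$ on which $F$ is within $\eta$ of a number $G(\pi)\in[0,1]$ depending only on the whole pattern $\pi$.

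Suppose $\pi$ and $\pi'$ differ by exchanging two adjacent coordinates of training examples held by different devices. Fix all other coordinates in $U$, leaving $m$ available elements in the relevant gap. Let $F(s,t)$ be the value when the two coordinates take its $s$th and $t$th elements. The pattern is $\pi$ for $s<t$ and $\pi'$ for $s>t$.

Once all randomness is fixed, the indicator of a transcript is a product of one factor per device. Summing over transcripts and averaging over the randomness gives $F(s,t)=\langle\alpha_s,\beta_t\rangle$ for Hilbert space vectors of squared norm at most $2^b$. Hilbert's inequality says that the matrix $(1/(t-s))_{s\ne t}$ has operator norm at most $\pi<4$. Therefore
$$\big(|G(\pi)-G(\pi')|-2\eta\big)\sum_{1\le s<t\le m}\frac1{t-s}\le\Big|\sum_{s\ne t}\frac{F(s,t)}{t-s}\Big|\le4m2^b.$$
The sum on the left has order $m\log m$. Letting $m\to\infty$ gives $|G(\pi)-G(\pi')|\le2\eta$.

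Two patterns with the same local patterns are connected by at most $\nu^2$ such exchanges, because sorting one into the other exchanges only inverted pairs. A sufficiently small $\eta$ proves the lemma. ∎

*Proof of Theorem 3.* Put $R=2^{6k}$, $m=100N$ and $\varepsilon=2^{-7k}/n$.

**An entropy bound.** Regard the four directions $(\pm1,\pm1)$ as noncommuting letters. Work with real polynomials in these letters, discarding words longer than $k$. Let $(\sigma_l,\alpha_l)$, for $l\ge1$, be independent and uniform on $\{\pm1\}\times\{0,\frac1m,\dots,\frac{m-1}m\}$. Write $a_l$ and $\bar a_l$ for the letters $(1,\sigma_l)$ and $(-1,-\sigma_l)$, and define the invertible elements
$$g_l=\exp(\alpha_la_l)\exp\big((1-\alpha_l)\bar a_l\big).$$
Let $H_T$ be the Shannon entropy of $g_1\cdots g_T$ in bits, with $H_0=0$.

In $g_1\cdots g_R$, the coefficient of a word of length $j$, multiplied by $j!\,m^j$, is an integer between $0$ and $(mR)^j$. Since $k\ge3$ and $m\le2^{k^2}$,
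$$H_R\le4^{k+1}k(k^2+6k+1)\le R/2.$$
We can therefore fix $T<R$ with $H_{T+1}-H_T\le1/2$.

Put $V=g_1\cdots g_{T+1}$. Invertibility gives $H(V\mid\sigma_1,\alpha_1)=H_T$, so $I(\sigma_1;V)\le1/2$. By Fano's inequality, every randomised guess of $\sigma_1$ from $V$ is wrong with probability at least $1/10$.

**The distribution.** First work in $\mathbb R^2$, with labels $\mathrm{sign}(uv)$. Spread probability uniformly on the following segments.

- Level 1 is $\{\rho(1,\sigma_1):-1<\rho<1\}$, with mass $\varepsilon$.
- Level $l$, for $2\le l\le T+1$, consists of $\{\rho(1,\sigma_l):l<\rho<l+1\}$, with mass $\varepsilon\alpha_l$, and its reflection through the origin, with mass $\varepsilon(1-\alpha_l)$.
- A final level $\{\rho(1,1):T+2<\rho<T+3\}$ has the remaining mass.

Condition on $x$ lying in level 1, so that its label is $\sigma_1$. The fraction $\alpha$ of that level lying in direction $a_1$ from $x$ is uniform on $[0,1]$. We take $\alpha_1=\lfloor m\alpha\rfloor/m$.

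List a device's examples by level. Within level $l$, put direction $a_l$ before direction $\bar a_l$, and sort each direction by distance from $x$. Recording each example's direction from $x$ gives a word. This word determines the labels. It also determines both coordinate orders, because among examples on the same side of $x$, earlier ones are closer to $x$. The local pattern is thus a function of the word and an independent uniform permutation of the sample indices.

Replacing $\alpha$ by $\alpha_1$ changes the joint law of the $N$ words by at most $Nn\varepsilon/m\le1/100$ in total variation. After this replacement, the probability that exactly $j\le\min\{k,n\}$ of a device's examples lie in the first $T+1$ levels and spell $w$ is
$$\frac{n!}{(n-j)!}\,\varepsilon^jV_w\,\big(1-(T+1)\varepsilon\big)^{n-j},$$
where $V_w$ is the coefficient of $w$ in $V$. All later letters are $(1,1)$. The probability that some device has more than $k$ examples in these levels is at most $N(nR\varepsilon)^{k+1}\le1/100$.

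The devices are independent given the distribution and $x$. Hence all local patterns can be simulated from $V$ with total variation error at most $2/100$. Every guess of $\sigma_1$ from them is wrong with probability at least $8/100$.

Finally, divide each coordinate range into short intervals, with zero as an endpoint. Map the intervals increasingly into the set $U$ of Lemma 3, using larger elements for the second coordinate. The resulting distributions are realisable by a checkerboard. For sufficiently short intervals, the input is admissible and keeps its pattern, except with probability $1/100$.

By Lemma 3, the protocol errs with probability at least $6/100$ given that $x$ lies in level 1, on average over the distribution. One of these distributions gives error at least $\varepsilon/20$. ∎

## 5 Comparison

Table 1 compares worst-case expected errors for two labels, in the parameter range of Corollary 2. The first three rows and the last assume no faults.

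**Table 1: Error guarantees with $n$ examples per device.**

| Method | Information exchanged | Error |
|---|---|---|
| Best single device [5] | None | $\Theta(d/n)$ |
| Majority of three [3, 4] | Three labels | $O(d/n)$ |
| Pooled learning [5] | All examples | $\Theta(d/(Nn))$ |
| Proposed method | One label per device | $O(d^2/(n\Lambda))$ |
| Any rule in Theorem 2 | Labels and scores | $\Omega(d^2/(n\Lambda))$ |
| Any finite protocol | Any bounded number of bits | At least $e^{-O(\sqrt{\log N})}/n$ |

Without faults, voting has three regimes. Until $N$ is exponential in $d$, it gains only a constant factor over one device. It then gains a factor of order $(\log N)/d$. Once $N$ is exponential in $n$, the error stays of order $d^2/n^2$.

For two labels and odd $N$, PoSw returns the first-round majority. Corollary 2 therefore gives its optimal worst-case error over all independently trained local models. The experiments in [1] used models that had first been trained jointly. Theorem 3 covers joint training as well, provided that the total communication is bounded.

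## 6 Further Discussions

Our bounds concern the worst case over classes, and particular classes can behave much better. For thresholds on a line, let a device vote only when its sample forces the label. All devices abstain only if $x$ is closer to the threshold than every training point with the same label. By exchangeability, the error without faults is at most $2/(Nn+1)$.

The proposed method establishes a rate and is not intended for deployment. Its constants are large, it assumes identically distributed noiseless data, and an individual signed classifier may be only slightly better than chance. The distributions in Theorem 3 have very large coordinates. This is necessary, since devices could otherwise transmit their examples within the budget.

Theorem 2 does not cover shared randomness, or arbitrary real scores when $f=0$. For general finite protocols, our bounds also leave a gap. For fixed $d\ge5$ and $\ln N\le n\le e^{\sqrt N/2}$, the best guaranteed gain over one device lies between $\Omega(\log N)$ and $e^{O(\sqrt{\log N})}$. We do not know its exact order.

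## 7 Conclusions

We showed that the optimal worst-case error of voting among independently trained models is $\Theta(d^2/(n\Lambda))$, up to an exponentially small additive term. A consensus can improve on the single-device rate for every class of finite dimension, and a plain majority achieves the optimal improvement for two labels. That improvement is only logarithmic in the number of devices. Further negotiation cannot make it polynomial, even for checkerboards in the plane.
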